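\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\cur}{cur}
\DeclareMathOperator{\gam}{gam}
\DeclareMathOperator{\drift}{drift}

\begin{document}
\begin{frontmatter}

\title{Non-Gaussianity Visible only at Order $n+1$: a Universality Theorem for the Neural Activation Scattering Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural activation scattering transform (NAST) describes a time series by the moments of a chain of filters and Lipschitz activations. In practice the chain is stopped after two layers. We ask whether better filters and activations can make up for the missing layers, and show that they cannot, at any order. For every $n$ we construct stationary processes whose NAST moments of order at most $n$ are arbitrarily close to those of Gaussian white noise, uniformly over all Littlewood--Paley filter banks and all $1$-Lipschitz activations, while one moment of order $n+1$ stays at a fixed distance. The same processes deceive every nonexpansive network with $n$ hidden layers, whatever its width and the length of the record. The transition can be total: there are pairs of processes for which $n$ layers see almost nothing, and one NAST moment of order $n+1$ is almost as good as the best Lipschitz statistic. The classical scattering transform has the same hierarchy. The main tool is an invariance principle, with a polynomial rate, whose test functions are all networks of a given depth.
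\end{abstract}
\end{frontmatter}

\section{Introduction}

Mallat's scattering transform (ST) \cite{mallat} is a model of a convolutional network that alternates wavelet filters with the modulus. Its moments serve as descriptors of textures, sounds and physiological signals \cite{anden,bruna}. Wiatowski and B\"olcskei \cite{wb} allowed general filters and nonlinearities. Liu, Sheu and Wu \cite{lsw} began the probabilistic study of the resulting {\em neural activation ST} (NAST),
\begin{equation}\label{nast}
U^{A_1,\ldots,A_m}[j_1,\ldots,j_m]X=A_m\big(\cdots A_2(A_1(X\star\psi_{j_1})\star\psi_{j_2})\cdots\star\psi_{j_m}\big).
\end{equation}
They motivate the free choice of $A_k$ by its effect on discriminative power, and they aim at statistical inference for complicated time series.

For the second-order NAST of a Gaussian process, \cite{lsw} proves central and non-central limit theorems. Later work treats the quadratic activation at any order \cite{lsw2}, non-Gaussian inputs at order two \cite{lsw3}, and outputs of convolutional networks \cite{bms}. These results describe what a given transform does to a given process. They do not say which processes a transform of a given order can tell apart. Orders one and two are reported to be enough in applications \cite{anden,lsw}, and one might expect that some fixed order is always enough once the filters and the activations may be tuned.

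In this paper we ask whether this is so. The question has to be asked for stable statistics. If arbitrarily small differences count, then first-order moments with arbitrary filters already determine the law of a process, by the Cram\'er--Wold theorem. We therefore keep the normalization under which NAST is nonexpansive \cite[Lemma 1]{lsw}: the Littlewood--Paley inequality for the filters, and Lipschitz constant at most one for the activations. Suppose that all such moments of order at most $n$ nearly agree for two processes. Must the moments of order $n+1$ nearly agree?

\subsection{Our contribution}

The answer is negative for every $n$.

First, we prove an invariance principle (Theorem \ref{thm:univ}). An i.i.d.\ sequence is passed through $n$ stages of random modulation and filtering. The expected output of every nonexpansive network with $n$ hidden layers is then nearly the same as if the sequence were Gaussian. The error is a power of the largest filter coefficient, and it is uniform in the weights, the widths and the activations.

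Second, we deduce that there are stationary processes which no such network can tell from Gaussian white noise, although a single NAST moment of order $n+1$ can (Theorem \ref{thm:white}). The extra layer can take the discrimination from almost nothing to almost the best that any Lipschitz statistic achieves (Theorem \ref{thm:all}). For multichannel series, monotonicity is thus the only constraint on how discrimination varies with depth (Corollary \ref{cor:profile}).

Third, we show that the separating statistic can be a classical ST moment (Corollary \ref{cor:st} and Proposition \ref{prop:fixed}).

The construction is suggested by the central limit theorem of \cite{lsw}, in which a wide filter makes its input Gaussian whatever activation precedes it. We arrange $n+1$ filters so that a network has to spend one layer to undo each of them. The filter it cannot reach hides the non-Gaussianity.

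Below, $\|\cdot\|$ is the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_4$ is the $\ell^4$ norm of a vector, and $\|\cdot\|_{L^2}$ is the root mean square of a random variable or a stationary process. Scalar functions act on vectors coordinatewise, $\odot$ is the coordinatewise product, and $\clip_M$ is the projection of $\R$ onto $[-M,M]$. Stationary means strictly stationary.

Section \ref{sec:prelim} collects preliminaries, and Section \ref{sec:def} defines the networks and the processes. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian integration by parts}

The following facts are standard \cite{np}. Let $\zeta$ be standard normal and let $u$ be bounded with $\E u(\zeta)=0$. Put $\tilde u(x)=e^{x^2/2}\int_x^\infty u(y)e^{-y^2/2}dy$. Then, for Lipschitz $f$,
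\begin{equation}\label{stein}
\E[u(\zeta)f(\zeta)]=\E[\tilde u(\zeta)f'(\zeta)],\qquad \|\tilde u\|_\infty,\ \|\tilde u'\|_\infty\le2\|u\|_\infty .
\end{equation}
Under the standard Gaussian measure on $\R^d$, a bounded Lipschitz function $f$ and a Lipschitz vector field $V$ satisfy
\begin{equation}\label{div}
|\E\langle\nabla f,V\rangle|^2\le\|f\|_\infty^2\big(\E\|V\|^2+\E\|\nabla V\|^2\big).
\end{equation}
Let $L=\Delta-x\cdot\nabla$. If $f$ is Lipschitz and $g$ is smooth with bounded derivatives, then
\begin{equation}\label{ou}
\E\langle\nabla f,\nabla g\rangle=-\E[fLg],\qquad \E(Lg)^2=\E\|\nabla g\|^2+\E\|\nabla^2g\|^2 .
\end{equation}

\subsection{The heat semigroup}

Let $P_tf(x)=\E f(x+\sqrt tN)$, where $N$ is a standard Gaussian vector in $\R^d$. For a bounded vector-valued $f$ and a bounded scalar $b$,
\begin{equation}\label{heat}
t^r\|\nabla^rP_tf\|^2\le r!\,P_t\|f\|^2,\qquad \big(P_t[(P_{2t}b)^4]\big)^{1/2}\le P_{3t}[b^2].
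\end{equation}
The first bound is Bessel's inequality for the Hermite expansion of $f(x+\sqrt t\,\cdot)$. The second is Nelson's theorem \cite{nelson} that the Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$, applied to $b(x+\sqrt{3t}\,\cdot)$. We also use that a $1$-Lipschitz map $f=(f_i)$ on $\R^d$ satisfies
\begin{equation}\label{budget}
\sum_i\|\nabla f_i\|^2\le d\ \text{ a.e.},\qquad \|P_tf-f\|\le\sqrt{td},
\end{equation}
however many components it has.

\subsection{All-pass filters}

For $Q\ge1$ let
\[
h(t)=h_Q(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(\lambda t-Q\sin\lambda)}d\lambda,\qquad t\in\Z .
\]
This filter is real and summable, and its transfer function is $\hat h(\lambda)=e^{-iQ\sin\lambda}$. Convolution with $h$ preserves the mean square of a stationary process. Its inverse is convolution with $\check h(t)=h(-t)$. The second and third derivatives of $\sin$ have no common zero, so van der Corput's lemma \cite[Chapter VIII]{stein} gives
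\begin{equation}\label{flat}
\sup_t|h_Q(t)|\le CQ^{-1/3}.
\end{equation}

\section{NAST moments and modulation cascades}\label{sec:def}

\begin{Definition}[NAST moments]
A {\em filter bank} on $\Z$ or $\R$ is a countable family $\{\psi_j\}$ of real integrable filters whose Fourier transforms satisfy $\sum_j|\Psi_j|^2\le1$. An {\em activation} is a $1$-Lipschitz function from $\R$ to $\R$. The NAST moments of order $m$ of a stationary process are the expectations of \eqref{nast}. For two such processes we put
\[
\Delta_m(X,X')=\Big(\sum_{j_1,\ldots,j_m}\big|\E U^{A_1,\ldots,A_m}[j_1,\ldots,j_m]X-\E U^{A_1,\ldots,A_m}[j_1,\ldots,j_m]X'\big|^2\Big)^{1/2}.
\]
\end{Definition}

The single filter $h_Q$ is a filter bank on $\Z$. A Littlewood--Paley wavelet family $\psi_j=2^{-j}\psi(2^{-j}\cdot)$ is a filter bank on $\R$, and with $A_k=|\cdot|$ it gives the classical ST. A stationary process $X$ on $\Z$ defines the stationary process $\widetilde X(t)=X(\lfloor t+\vartheta\rfloor)$ on $\R$, where $\vartheta$ is independent and uniform on $[0,1)$.

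\subsection{From the neural network perspective}

Our upper bounds hold for a much larger class than NAST. It allows channel mixing and does not require weight sharing.

\begin{Definition}[Nonexpansive networks]\label{def:net}
A {\em network of depth $n$} is a map
\[
F(x)=W_{n+1}A_n\big(W_n\cdots A_1(W_1x)\cdots\big).
\]
The $W_k$ are matrices of arbitrary finite sizes with operator norm at most one. Each $A_k$ applies an activation to each coordinate, possibly a different one to each, so biases are included. For stationary processes on $\Z$ we put
\[
D_n(X,X')=\sup_{T\ge1}\ \sup_F\ T^{-1/2}\big\|\E F(X(1),\ldots,X(T))-\E F(X'(1),\ldots,X'(T))\big\|,
\]
where $F$ ranges over networks of depth $n$. We write $D_{\rm Lip}$ for the same supremum over all $1$-Lipschitz maps between Euclidean spaces.
\end{Definition}

Clearly $D_1\le D_2\le\cdots\le D_{\rm Lip}$, and $D_{\rm Lip}\le\|X-X'\|_{L^2}$ for every stationary coupling. The next lemma is proved in \ref{app:nast}.

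\begin{Lemma}\label{lem:nast}
Let $X,X'$ be stationary on $\Z$ with finite second moments. For all activations, $\Delta_m(X,X')\le D_m(X,X')$ for every filter bank on $\Z$, and $\Delta_m(\widetilde X,\widetilde X')\le D_m(X,X')$ for every filter bank on $\R$.
\end{Lemma}

\subsection{Modulation cascades}

\begin{Definition}[Cascades]
Let $H_1,\ldots,H_{n+1}$ be orthogonal $d\times d$ matrices and let $q_1,\ldots,q_n:\R\to\R$. Let $\xi\in\R^d$ have i.i.d.\ coordinates, and let $\kappa_1,\ldots,\kappa_n$ be uniform on $\{\pm1\}^d$, all independent. Put $Z_{n+1}=\xi$ and
\begin{equation}\label{cascade}
Y_\ell=H_{\ell+1}^{\top}Z_{\ell+1}\quad(0\le\ell\le n),\qquad Z_\ell=\kappa_\ell\odot q_\ell(Y_\ell)\quad(1\le\ell\le n).
\end{equation}
The {\em cascade} is $X^\xi=Y_0$. We write $X^\gamma$ for it when $\xi$ is standard Gaussian. The {\em stationary cascade} is defined by the same recursion for sequences indexed by $\Z$, with $Y_\ell=Z_{\ell+1}\star\check h_Q$.
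\end{Definition}

Thus each stage is a stochastic volatility noise whose volatility is driven by the previous stage. A stationary cascade is a factor of an i.i.d.\ sequence, so it is ergodic.

\begin{Assumption}\label{ass}
For some $\beta\ge3$, each $q_\ell$ is $1$-Lipschitz with $|q_\ell(0)|\le\beta$, and the coordinates of $\xi$ have mean $0$, variance $1$ and fourth moment at most $\beta$.
\end{Assumption}

A monomial in the coordinates of $Z_{\ell+1}$ has mean zero if some coordinate occurs in it exactly once. Hence these coordinates are centered and uncorrelated, and $\E Y_{\ell,a}^4\le3\max_b\E Z_{\ell+1,b}^4$. By induction,
\begin{equation}\label{fourth}
\E Y_{\ell,a}^4,\ \E Z_{\ell,a}^4\le C(n,\beta).
\end{equation}
The same bounds hold for the stationary cascade, uniformly in $Q$.

\subsection{More existing results on depth}

Asking whether statistics of a fixed order characterize a texture goes back to Julesz; see \cite{df}. The quantity $D_n$ is a version, for stationary processes, of the neural net distance of \cite{arora}. The closest result we know is that of Domingo-Enrich \cite{de}. He constructs laws on $\R^d$ that two hidden layers separate by $\Omega(d^{-2})$, while one hidden layer with polynomial weights separates them by an exponentially small amount. His upper bound is smaller than ours, but it concerns only one hidden layer.

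Most depth separations concern the approximation of one function, under a bound on the width \cite{es,tel,safran} or on the sum of the squared weights \cite{park}. That a statistic is hard to approximate does not prevent some other shallow statistic from detecting the same alternative, and here all of them have to fail. We also note that superpolynomial lower bounds at large depth meet barriers from circuit complexity \cite{vardi}.

Several ingredients below come from elsewhere. Random signs followed by a flat orthogonal matrix spread out a fixed vector \cite{ac}. Chains of such maps define $k$-fold Forrelation, which was analyzed by Gaussian interpolation in \cite{bs} and used in \cite{gstw} to separate rounds of quantum queries. Alternating rotations with scalar transport maps is the idea of Gaussianization \cite{cg}. Our interpolation is the usual one from Stein's method \cite{np}.

\section{Main Results}\label{sec:main}

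\subsection{An invariance principle for all networks of a given depth}

\begin{Theorem}\label{thm:univ}
There is an absolute constant $c>0$ with the following property. Let Assumption \ref{ass} hold, and let all entries of $H_1,\ldots,H_{n+1}$ be at most $\mu\le1$ in absolute value. Then every network $F$ of depth $n$ satisfies
\[
\big\|\E F(X^\xi)-\E F(X^\gamma)\big\|\le C(n,\beta)\,\mu^{c\,10^{-n}}\sqrt d .
\]
\end{Theorem}

The network may depend on the $H_\ell$, the $q_\ell$ and the law of $\xi$. From now on we write $c_n=c\,10^{-n}/3$. We have not tried to optimize this exponent.

\begin{Corollary}\label{cor:stat}
Under Assumption \ref{ass}, the stationary cascades satisfy $D_n(X^\xi,X^\gamma)\le C(n,\beta)Q^{-c_n}$.
\end{Corollary}

\subsection{Processes that imitate Gaussian white noise}

\begin{Theorem}\label{thm:white}
Let $X^0$ be an i.i.d.\ standard Gaussian sequence. For every $n\ge1$ there are constants $C_n,\delta_n>0$ and activations $A_1,\ldots,A_{n+1}$ with the following property. For every $Q\ge1$ there is a stationary ergodic process $X$ with $\E X(0)^4\le C_n$ such that
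\begin{enumerate}
\item[(a)] $D_n(X,X^0)\le C_nQ^{-c_n}$. In particular, $\Delta_m(X,X^0)\le C_nQ^{-c_n}$ for all $m\le n$, all filter banks and all choices of activations.
\item[(b)] The NAST moments of order $n+1$ of $X$ and $X^0$, with the single filter $h_Q$ and the activations $A_1,\ldots,A_{n+1}$, differ by at least $\delta_n$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The time average of the statistic in (b) gives a consistent test of $X^0$ against $X$. By nonexpansiveness, it stays consistent under any additive perturbation whose time-averaged root mean square is below $\delta_n/2$. Part (a) says that no statistic of order $n$ has such a margin. It does not exclude detecting the small remaining difference from a long enough unperturbed record. The statistic in (b) has to depend on $Q$, because (a) implies that $X$ converges to $X^0$ in the finite dimensional distribution sense.
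\end{Remark}

\subsection{An all-or-nothing transition}

\begin{Theorem}\label{thm:all}
Let $n\ge1$ and $\varepsilon\in(0,1)$. For every $Q\ge1$ there are stationary ergodic processes $X,X'$, with fourth moments at most $C(n,\varepsilon)$, such that
\[
D_n(X,X')\le C(n,\varepsilon)Q^{-c_n},\qquad 1-\varepsilon\le D_{n+1}(X,X')\le D_{\rm Lip}(X,X')\le1 .
\]
The lower bound is achieved by a single NAST moment of order $n+1$.
\end{Theorem}

For processes with values in $\R^k$, we define $D_n$ by the same formula, with $F$ acting on $\R^{kT}$.

\begin{Corollary}\label{cor:profile}
For all $0\le b_1\le\cdots\le b_k$ and $\varepsilon>0$ there are stationary $\R^k$-valued processes $X,X'$ with $|D_m(X,X')-b_m|\le\varepsilon$ for $m=1,\ldots,k$.
\end{Corollary}

\subsection{The classical scattering transform}

\begin{Corollary}\label{cor:st}
For every $n\ge1$ there are $C_n,\delta_n>0$ with the following property. For every $Q\ge1$ there are a real Littlewood--Paley wavelet $\psi$ and stationary processes $\widetilde X,\widetilde X'$ on $\R$, with fourth moments at most $C_n$, such that
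\begin{enumerate}
\item[(a)] $\Delta_m(\widetilde X,\widetilde X')\le C_nQ^{-c_n}$ for all $m\le n$, all filter banks and all activations;
\item[(b)] one classical ST moment of order $n+1$ built from $\psi$ differs by at least $\delta_n$ between the two processes.
\end{enumerate}
\end{Corollary}

Here $|\Psi|$ does not depend on $Q$, but the phase of $\Psi$ does. If the wavelet is prescribed for both sides of the comparison, a much simpler construction is enough.

\begin{Proposition}\label{prop:fixed}
Let $\psi$ be a real Littlewood--Paley wavelet such that $|\Psi(\lambda)|\le C\min(|\lambda|^\alpha,|\lambda|^{-\alpha})$ for some $\alpha>0$, and $\Psi(\lambda)\ne0$ for small $\lambda\neq0$. For every $n\ge1$ there are $i\in\Z$ and $\pm1$-valued stationary processes $X_J,X_J'$ with the following behavior as $J\to\infty$. For the filter bank of $\psi$, every $m\le n$ and any fixed activations, $\Delta_m(X_J,X_J')\to0$. The difference of the classical ST moments along $(i,i+J,\ldots,i+nJ)$ has a nonzero limit.
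\end{Proposition}

\section{Proofs of Results in Section \ref{sec:main}}\label{sec:proof}

The proof of Theorem \ref{thm:univ} views each neuron as a function of $Z_\ell$, for each level $\ell$. It follows two quantities: how concentrated the gradient is on a few coordinates, and how large the diagonal of the Hessian is. A concentrated gradient at level $\ell+1$ requires a large diagonal at level $\ell$ (Lemma \ref{lem:sign}). An activation creates a large diagonal at level $\ell$ only from a concentrated gradient at the same level (Lemma \ref{lem:layer}). So each layer advances by at most one level. With $n$ layers, no activation receives an input whose gradient in $\xi$ is concentrated, and the law of $\xi$ can be changed.

\subsection{Proof of Theorem \ref{thm:univ}}

Fix $B\ge1$, to be chosen at the end. The letter $C$ denotes constants depending only on $n$ and $\beta$. The letter $K$ denotes quantities $CB^p\ge1$ in which $p$ is an absolute constant.

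\medskip\noindent{\it Step 1: smoothing the cascade.}
Let $\zeta_1,\ldots,\zeta_{n+1},z,N$ be independent standard Gaussian vectors in $\R^d$. We realize $\kappa_\ell=\sgn\zeta_\ell$ and $\xi=\varphi_0(\zeta_{n+1})$, with $\varphi_0$ nondecreasing, and we build $X^\gamma$ from $z$. Let $\chi$ be a smooth even probability density on $[-1,1]$, and let $\chi_B=B\chi(B\,\cdot)$. Put
\[
s=\sgn\star\chi_B,\qquad \bar q_\ell=(\clip_B\circ q_\ell)\star\chi_B,\qquad \varphi=(\clip_{B^{1/4}}\circ\varphi_0)\star\chi_B-\text{const},
\]
where the constant makes the Gaussian mean of $\varphi$ zero. Let $\sigma^2$ be the Gaussian variance of $\varphi$. Then $s$ is odd, $|s|\le1$ and $|\bar q_\ell'|\le1$. The functions $s',\bar q_\ell,\bar q_\ell'',\varphi,\varphi',\varphi''$ are bounded by $K$.

A monotone $f$ with $|f|\le M$ satisfies $\int|f\star\chi_B-f|^2\le4M^2/B$. Every random variable $Y$ satisfies $\E|Y-\clip_MY|^2\le\E Y^4/M^2$. With \eqref{fourth}, these bounds show that $s-\sgn$ and $\varphi-\varphi_0$ have Gaussian $L^2$ norm at most $CB^{-1/4}$. They also bound $\|(\bar q_\ell-q_\ell)(Y_{\ell,a})\|_{L^2}$ and $|\sigma-1|$ by $CB^{-1/4}$.

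For $\theta\in[0,1]$ define
\[
\bar Z_{n+1}=\sqrt\theta\,\varphi(\zeta_{n+1})+\sqrt{1-\theta}\,\sigma z,\qquad \bar Y_\ell=H_{\ell+1}^\top\bar Z_{\ell+1},\qquad \bar Z_\ell=s(\zeta_\ell)\odot\bar q_\ell(\bar Y_\ell),
\]
and put $X_\theta=\bar Y_0$. Coordinatewise,
\[
|\bar Z_\ell-Z_\ell|\le|\bar Y_\ell-Y_\ell|+|(\bar q_\ell-q_\ell)(Y_\ell)|+|(s-\sgn)(\zeta_\ell)|\,|q_\ell(Y_\ell)|,
\]
and $\zeta_\ell$ is independent of $Y_\ell$. Downward induction on $\ell$ gives
\begin{equation}\label{err1}
\E\|X_1-X^\xi\|+\E\|X_0-X^\gamma\|\le CB^{-1/4}\sqrt d .
\end{equation}
From now on we use only the smoothed cascade. We drop the bars and write $X=X_\theta$. All bounds are uniform in $\theta$.

\medskip\noindent{\it Step 2: smoothing the network.}
By uniform approximation, we may assume that the activations are smooth with bounded derivatives of all positive orders. Only the bound $|A'|\le1$ will enter the estimates. Let $t_k=3^{-k}/B$ and define
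\[
u_0(x)=x,\qquad g_k=W_ku_{k-1},\qquad u_k=P_{t_k}[A_k(g_k)]\qquad(1\le k\le n).
\]
All these maps are $1$-Lipschitz. By \eqref{budget},
\begin{equation}\label{err2}
\sup_x\|F(x)-W_{n+1}u_n(x)\|\le\sum_k\sqrt{t_kd}\le2B^{-1/2}\sqrt d .
\end{equation}
Moreover, $g_k=P_{3t_k}\hat g_k$ for a $1$-Lipschitz map $\hat g_k$. Indeed, we may take $\hat g_1=g_1$ and $\hat g_k=W_kA_{k-1}(g_{k-1})$ for $k\ge2$. Put $\tau_k=t_{k+1}+\cdots+t_n$ and
\[
U_k=u_k(X+\sqrt{\tau_k}N),\qquad G_k=g_k(X+\sqrt{\tau_{k-1}}N)=W_kU_{k-1}.
\]
In particular, $U_n=u_n(X)$.

\medskip\noindent{\it Step 3: derivatives at each level.}
We say that a random vector $G=(G_i)$ is {\em defined at level $\ell$} if it is given as $f(Z_\ell,\omega)$, where $\omega$ is independent of $(\zeta_\ell,\ldots,\zeta_{n+1},z)$, and $f$ is smooth in its first argument with bounded derivatives of all positive orders. The symbols $\partial_{\ell,a}$, $\nabla_\ell$ and $\nabla_\ell^2$ denote derivatives of $f$ in this argument.

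If $\ell\le n$, substituting the formula for $Z_\ell$ defines $G$ at level $\ell+1$. With $H=H_{\ell+1}$ and the contraction $S=\diag(s(\zeta_\ell)\odot q_\ell'(Y_\ell))$, the chain rule gives
\begin{equation}\label{chain}
\begin{aligned}
\nabla_{\ell+1}G_i&=HS\,\nabla_\ell G_i,\\
\nabla_{\ell+1}^2G_i&=H\big[S(\nabla_\ell^2G_i)S+\diag\big(s(\zeta_\ell)\odot q_\ell''(Y_\ell)\odot\nabla_\ell G_i\big)\big]H^\top .
\end{aligned}
\end{equation}
We call $G$ {\em regular} at level $\ell$ if
\[
\sum_i\E\|\nabla_\ell G_i\|^2\le d,\qquad\sum_i\E\|\nabla_\ell^2G_i\|^2\le Kd .
\]
By \eqref{chain}, passing to the next level does not increase the norm of the gradient, and it adds at most $K\|\nabla_\ell G_i\|$ to the norm of the Hessian. So regularity passes to all higher levels. The vector $Y_m$ is regular at level $m+1$. By \eqref{heat} and \eqref{budget}, each $G_k$ is regular at level $1$.

Let $w=\tilde\varphi\varphi'-\sigma^2$. By \eqref{stein}, $w$ has Gaussian mean zero and $|w|,|w'|\le K$. Define
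\[
\mathcal LG_i=\sum_aw(\zeta_{n+1,a})\,\partial_{n+1,a}^2G_i,\qquad \Gamma(G_i)=\sum_aw(\zeta_{n+1,a})\,(\partial_{n+1,a}G_i)^2 .
\]
For $0<\theta<1$, applying \eqref{stein} in $\zeta_{n+1,a}$ and integrating by parts in $z_a$ gives
\begin{equation}\label{interp}
\frac{d}{d\theta}\E U_n=\sum_a\E\Big[\Big(\frac{\varphi(\zeta_{n+1,a})}{2\sqrt\theta}-\frac{\sigma z_a}{2\sqrt{1-\theta}}\Big)\partial_{n+1,a}U_n\Big]=\frac12\E\,\mathcal LU_n .
\end{equation}
We bound the right hand side with the help of four quantities:
\begin{align*}
\loc_\ell(G)&=\frac1d\sum_i\E\|\nabla_\ell G_i\|_4^2,&
\cur_\ell(G)&=\Big(\frac1d\sum_{i,a}\E(\partial_{\ell,a}^2G_i)^2\Big)^{1/2},\\
\gam(G)&=\frac1d\sum_i\E|\Gamma(G_i)|,&
\drift(G)&=\Big(\frac1d\sum_i\E(\mathcal LG_i)^2\Big)^{1/2}.
\end{align*}
Neither $\cur_\ell$ nor $\drift$ increases when $G$ is multiplied by a fixed matrix of operator norm at most one.

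\medskip\noindent{\it Step 4: the effect of the random signs.}

\begin{Lemma}\label{lem:sign}
If $G$ is regular at level $\ell\le n$, then $\loc_{\ell+1}(G)\le K\big(\cur_\ell(G)+\mu^{1/2}\big)$.
\end{Lemma}

\begin{proof}
Let $\Theta(y)=y^3/\|y\|_4^2$, with $\Theta(0)=0$. This is the gradient of the convex function $\frac12\|y\|_4^2$. It satisfies $\langle y,\Theta(y)\rangle=\|y\|_4^2$ and $\|\Theta(y)\|\le\|y\|$. For $y\ne0$,
\[
0\le\langle x,\Theta'(y)x\rangle=\frac{3\langle y^2,x^2\rangle}{\|y\|_4^2}-\frac{2\langle y^3,x\rangle^2}{\|y\|_4^6}\le3\|x\|_4^2 .
\]
By the Cauchy--Schwarz inequality for this quadratic form, the function $y\mapsto\langle x,\Theta(y)\rangle$ is $3\|x\|_4$-Lipschitz. The columns $He_a$ of $H=H_{\ell+1}$ satisfy $\|He_a\|_4\le\mu^{1/2}$.

Fix $i$, and put $v=\nabla_\ell G_i$ and $y=\nabla_{\ell+1}G_i=HSv$. Then
\[
\|y\|_4^2=\sum_as(\zeta_{\ell,a})\,q_\ell'(Y_{\ell,a})\,v_a\,\langle He_a,\Theta(y)\rangle .
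\]
We apply \eqref{stein} to the $a$-th term, in the variable $\zeta_{\ell,a}$ and with $u=s$. The vector $Y_\ell$ does not depend on this variable, and $v$ depends on it only through $Z_{\ell,a}$. Hence
\[
\Big|\frac{\partial v_a}{\partial\zeta_{\ell,a}}\Big|\le K|\partial_{\ell,a}^2G_i|,\qquad
\Big\|\frac{\partial y}{\partial\zeta_{\ell,a}}\Big\|\le K\big(|v_a|+\|\partial_{\ell,a}v\|\big).
\]
Since $\sum_a\langle He_a,\Theta(y)\rangle^2\le\|v\|^2$, the Cauchy--Schwarz inequality in $a$ gives
\[
\E\|y\|_4^2\le K\,\E\Big[\|v\|\Big(\sum_a(\partial_{\ell,a}^2G_i)^2\Big)^{1/2}+\mu^{1/2}\|v\|\big(\|v\|+\|\nabla_\ell^2G_i\|\big)\Big].
\]
Now sum over $i$, and use Cauchy--Schwarz and regularity.
\end{proof}

\begin{Lemma}\label{lem:top}
If $G$ is regular at level $n+1$, then $\gam(G)^2\le K\big(\cur_{n+1}(G)+\loc_{n+1}(G)^{1/2}\big)$.
\end{Lemma}

\begin{proof}
We omit the level from the notation. Fix $i$ and $\eta>0$. Put $v=\nabla G_i$, $\Gamma=\Gamma(G_i)$ and $R=\Gamma/(\|v\|^2+\eta)$. Then $|R|\le K$. Since $\partial v/\partial\zeta_a=\sqrt\theta\varphi'(\zeta_a)\partial_av$, we have
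\[
\Big|\frac{\partial R}{\partial\zeta_a}\Big|\le K\,\frac{v_a^2+\|v\|\,\|\partial_av\|}{\|v\|^2+\eta}.
\]
Apply \eqref{stein} with $u=w$ to each term of $\Gamma R=\sum_aw(\zeta_a)v_a^2R$. Using $\|v\|_4\le\|v\|$, we obtain
\begin{align*}
\E\frac{\Gamma^2}{\|v\|^2+\eta}&\le K\,\E\sum_a\Big(|v_a|\,|\partial_av_a|+v_a^2\Big|\frac{\partial R}{\partial\zeta_a}\Big|\Big)\\
&\le K\,\E\Big[\|v\|\Big(\sum_a(\partial_a^2G_i)^2\Big)^{1/2}+\|v\|_4\big(\|v\|+\|\nabla^2G_i\|\big)\Big].
\end{align*}
The sum of the right hand side over $i$ is at most $Kd\,(\cur_{n+1}(G)+\loc_{n+1}(G)^{1/2})$. Finally,
\[
\Big(\sum_i\E|\Gamma(G_i)|\Big)^2\le\sum_i\E\frac{\Gamma(G_i)^2}{\|\nabla G_i\|^2+\eta}\cdot\sum_i\E\big(\|\nabla G_i\|^2+\eta\big),
\]
and we let $\eta\to0$.
\end{proof}

\begin{Lemma}\label{lem:input}
We have $\cur_\ell(X)\le K\mu$ for $1\le\ell\le n+1$, and $\drift(X)\le K\mu^{1/8}$.
\end{Lemma}

\begin{proof}
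Let $0\le m<\ell\le n+1$. The Jacobian of $Y_m$ in $Z_\ell$ is a product of contractions, so its rows and columns have norm at most one. We claim that
\begin{equation}\label{rows}
\E\|\nabla_\ell Y_{m,b}\|_4^4\le3\mu^2\qquad\text{for every }b.
\end{equation}
This is clear for $\ell=m+1$. For $\ell\ge m+2$,
\[
\partial_{\ell,a}Y_{m,b}=\sum_rH_{m+1}(r,b)\,s(\zeta_{m+1,r})\,q_{m+1}'(Y_{m+1,r})\,\partial_{\ell,a}Y_{m+1,r}.
\]
Given everything except $\zeta_{m+1}$, this is a sum of independent symmetric variables. Its conditional fourth moment is at most $3\pi_a^2$, where $\pi_a=\sum_rH_{m+1}(r,b)^2(\partial_{\ell,a}Y_{m+1,r})^2$. Since $\pi_a\le\mu^2$ and $\sum_a\pi_a\le1$, the claim follows.

For $1\le m<\ell$ we have $Y_{m-1}=H_m^\top Z_m$ and
\begin{equation}\label{zchain}
\partial_{\ell,a}^2Z_{m,b}=s(\zeta_{m,b})\big[q_m'(Y_{m,b})\,\partial_{\ell,a}^2Y_{m,b}+q_m''(Y_{m,b})\,(\partial_{\ell,a}Y_{m,b})^2\big].
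\end{equation}
By \eqref{rows}, $\cur_\ell(Y_{m-1})\le\cur_\ell(Y_m)+K\mu$. As $\cur_\ell(Y_{\ell-1})=0$, we get $\cur_\ell(Y_m)\le K\mu$ for all $m<\ell$.

Lemma \ref{lem:top} and \eqref{rows} now give $\gam(Y_m)\le K\mu^{1/4}$. Also $|\Gamma(Y_{m,b})|\le K$. So \eqref{zchain} yields
\[
\drift(Y_{m-1})\le\drift(Y_m)+K\gam(Y_m)^{1/2}.
\]
Since $\drift(Y_n)=0$, the second assertion follows.
\end{proof}

\medskip\noindent{\it Step 5: the effect of one layer.}
We have no bound on $A''$, and the neurons of a wide layer may work at very different scales. The following homogeneous inequality deals with both difficulties. It is proved in \ref{app:rough}.

\begin{Lemma}\label{lem:rough}
Let $g:\R^d\to\R$ and $A:\R\to\R$ be smooth with bounded derivatives of all positive orders, and let $|A'|\le1$. Suppose that, under the standard Gaussian measure,
\[
\E\|\nabla g\|^2\le\rho^2,\qquad\E\|\nabla^2g\|^4\le\rho^4,\qquad\E\|\nabla^3g\|^2\le2\rho^2 .
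\]
Let $R=\langle\nabla g,M\nabla g\rangle$, where $M$ is a symmetric matrix of operator norm at most one. Then
\[
\big|\E[A''(g)R]\big|^2\le40\,\rho^{8/5}\,(\E|R|)^{1/5}.
\]
\end{Lemma}

\begin{Lemma}\label{lem:layer}
For $1\le k\le n$ and $1\le\ell\le n+1$,
\[
\cur_\ell(U_k)\le\cur_\ell(G_k)+K\loc_\ell(G_k)^{1/10},\qquad\drift(U_k)\le\drift(G_k)+K\gam(G_k)^{1/10}.
\]
\end{Lemma}

\begin{proof}
We omit the index $k$ and write $A_i$ for the activation of neuron $i$. Put $x=X+\sqrt{\tau_k}N$. Let $N'$ be a further independent standard Gaussian vector, and let $\E'$ be the expectation in $N'$ alone. We may realize $G=g(x+\sqrt tN')$, and then $U_i=\E'A_i(G_i)$. Hence
\begin{equation}\label{split}
\partial_{\ell,a}^2U_i=\E'\big[A_i'(G_i)\,\partial_{\ell,a}^2G_i\big]+T_{i,a},\qquad T_{i,a}=\E'\big[A_i''(G_i)\,(\partial_{\ell,a}G_i)^2\big].
\end{equation}
By Jensen's inequality, the first term contributes at most $\cur_\ell(G)$ to $\cur_\ell(U)$.

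Put $\rho_i^2=P_{4t}\|\nabla\hat g_i\|^2(x)$. By \eqref{budget}, $\sum_i\rho_i^2\le d$. Since $g_i=P_{3t}\hat g_i$, we have $\|\nabla^{1+r}g_i\|\le P_{2t}\|\nabla^rP_t\nabla\hat g_i\|$. The two inequalities \eqref{heat} therefore give
\[
\Big(\E'\big\|t^{r/2}\nabla^{1+r}g_i(x+\sqrt tN')\big\|^4\Big)^{1/2}\le r!\,\rho_i^2,\qquad r=0,1,2.
\]
So Lemma \ref{lem:rough} applies to the function $y\mapsto t^{-1/2}g_i(x+\sqrt ty)$ and the activation $t^{-1/2}A_i(\sqrt t\,\cdot)$, with $\rho=\rho_i$.

Let $\mathcal J$ be the Jacobian of $X$ in $Z_\ell$. It is a contraction and does not depend on $N'$. For $\lambda\in[-1,1]^d$ we take $M=\mathcal J\diag(\lambda)\mathcal J^\top$ and obtain
\begin{equation}\label{dual}
\Big|\sum_a\lambda_aT_{i,a}\Big|^2\le\frac{40}{t}\,\rho_i^{8/5}\Big(\E'\Big|\sum_a\lambda_a(\partial_{\ell,a}G_i)^2\Big|\Big)^{1/5}.
\end{equation}
This holds for every value of the cascade and of $N$. Taking the supremum over $\|\lambda\|\le1$ gives
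\[
\sum_aT_{i,a}^2\le K\rho_i^{8/5}\big(\E'\|\nabla_\ell G_i\|_4^2\big)^{1/5}.
\]
By H\"older's inequality, $\sum_{i,a}\E T_{i,a}^2\le Kd\,\loc_\ell(G)^{1/5}$. This proves the first bound.

For the second bound take $\ell=n+1$, multiply \eqref{split} by $w(\zeta_{n+1,a})$, and sum over $a$. The first term contributes at most $\drift(G)$. For the other we use \eqref{dual} with $\lambda_a=w(\zeta_{n+1,a})/K$. H\"older's inequality bounds the sum over $i$ of its mean squares by $Kd\,\gam(G)^{1/5}$.
\end{proof}

\medskip\noindent{\it Step 6: conclusion.}
For $1\le k\le n$ put
\[
\epsilon_k=\mu^{1/2}+\max_{k\le\ell\le n+1}\cur_\ell(G_k).
\]
Regularity gives $\epsilon_k\le K$, and Lemma \ref{lem:input} gives $\epsilon_1\le K\mu^{1/2}$. By Lemma \ref{lem:sign},
\begin{equation}\label{locsmall}
\loc_\ell(G_k)\le K\epsilon_k\qquad\text{for }k+1\le\ell\le n+1 .
\end{equation}
Since $G_{k+1}=W_{k+1}U_k$, Lemma \ref{lem:layer} gives $\epsilon_{k+1}\le K\epsilon_k^{1/10}$. When this is iterated, the exponents of $K$ add up to less than $2$. Hence $\epsilon_k\le K\mu^{5\cdot10^{-n}}$ for all $k\le n$.

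Because $k\le n$, the range in \eqref{locsmall} includes $\ell=n+1$. This is where the bound on the depth is used. Lemma \ref{lem:top} gives $\gam(G_k)\le K\epsilon_k^{1/4}$, and Lemma \ref{lem:layer} then gives
\[
\drift(U_k)\le\drift(U_{k-1})+K\epsilon_k^{1/40}.
\]
As $\drift(U_0)=\drift(X)\le K\mu^{1/8}$, we conclude that $\drift(U_n)\le K\mu^{10^{-n}/8}$.

We have $\|\E\,\mathcal LU_n\|\le\sqrt d\,\drift(U_n)$. Integrating \eqref{interp} over $\theta$ and adding \eqref{err1} and \eqref{err2}, we obtain
\[
d^{-1/2}\big\|\E F(X^\xi)-\E F(X^\gamma)\big\|\le CB^{-1/4}+CB^p\mu^{10^{-n}/8},
\]
where $p$ is absolute. The choice $B=\mu^{-10^{-n}/(8p+2)}$ proves the theorem with $c=1/(32p+8)$. \qed

\subsection{Proof of Corollary \ref{cor:stat}}

Let $H$ be the circulant $d\times d$ matrix obtained by periodizing $h_Q$. It is real with eigenvalues $\hat h(2\pi k/d)$, so it is orthogonal. By \eqref{flat} and the summability of $h_Q$, its entries are at most $2CQ^{-1/3}$ in absolute value for large $d$. Let $X^{\xi,d}$ be the cascade with all $H_\ell=H$. Its law is invariant under cyclic shifts.

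Let $F$ be a network of depth $n$ on $\R^T$, and let $d=rT$. Applying $F$ to each of $r$ consecutive blocks defines a network of depth $n$ on $\R^d$. Write $X_{1:T}$ for the first block. Theorem \ref{thm:univ} gives
\[
\sqrt r\,\big\|\E F(X^{\xi,d}_{1:T})-\E F(X^{\gamma,d}_{1:T})\big\|\le C(n,\beta)Q^{-c_n}\sqrt{rT}.
\]
We can realize $X^{\xi,d}$ by running the stationary recursion on the periodic extensions of $\xi$ and $\kappa_\ell$ from $(-d/2,d/2]$. By \eqref{fourth}, the summability of $h_Q$ and downward induction on $\ell$, each coordinate of $X^{\xi,d}$ converges in $L^2$ to that of the stationary cascade. The same holds for $X^{\gamma,d}$. Let $r\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:white}}

Let $\bar\Phi$ be the standard normal tail function. Define the increasing bijection $q:\R\to(0,\infty)$ by $2\bar\Phi(q(y))=\bar\Phi(y)$. It carries the standard normal law to the law of its absolute value. We have $q(y)>y$, and $q'(y)$ is the ratio of the normal hazard rates at $y$ and at $q(y)$. The hazard rate is increasing, so $0<q'<1$.

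Take the stationary cascade with all $q_\ell=q$. If $Z_{\ell+1}$ is Gaussian white noise, then so are $Y_\ell$ and $Z_\ell$. Hence $X^\gamma$ has the law of $X^0$. Let $X=X^\xi$, where $\xi$ consists of independent uniform signs. Part (a) follows from Corollary \ref{cor:stat} and Lemma \ref{lem:nast}.

For (b), let $a_M(x)=\clip_M(q^{-1}(|x|))$, with $a_M(0)=-M$. This function is Lipschitz with constant $\Lambda(M)=1/\min_{[-M,M]}q'$, and $a_M(Z_\ell)=\clip_MY_\ell$. For either of the two cascades put $V_0=Y_0$ and $V_\ell=a_{M_\ell}(V_{\ell-1}\star h)$. Since $Y_{\ell-1}\star h=Z_\ell$, the bound \eqref{fourth} gives
\[
\|V_\ell-Y_\ell\|_{L^2}\le\Lambda(M_\ell)\,\|V_{\ell-1}-Y_{\ell-1}\|_{L^2}+C/M_\ell .
\]
We choose $M_n,M_{n-1},\ldots,M_1$ in this order, depending only on $n$, so that $\|V_n-Y_n\|_{L^2}\le1/20$. Then $\E|V_n\star h|$ is within $1/20$ of $\E|Z_{n+1}(0)|$. The latter equals $1$ for $X$ and $\sqrt{2/\pi}<0.8$ for $X^0$.

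It remains to normalize. Let $\Lambda_0=1$ and $\Lambda_\ell=\Lambda(M_1)\cdots\Lambda(M_\ell)$. Put $A_\ell(x)=a_{M_\ell}(\Lambda_{\ell-1}x)/\Lambda_\ell$ for $\ell\le n$, and $A_{n+1}=|\cdot|$. These functions are $1$-Lipschitz, and the resulting NAST equals $|V_n\star h|/\Lambda_n$. So (b) holds with $\delta_n=1/(10\Lambda_n)$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

Let $\xi'$ consist of independent uniform signs. Obtain $\xi$ by multiplying each $\xi'(t)$, independently, by $2$ with probability $1/4$ and by $0$ otherwise. Both sequences have mean $0$ and variance $1$, and $|\xi-\xi'|=1$.

Let $X$ and $X'$ be their stationary cascades, with the same signs $\kappa_\ell$ and with $q_\ell(y)=\nu_\ell+y$. The process $X-X'$ is obtained from $\xi-\xi'$ by all-pass filters and changes of sign. Hence $D_{\rm Lip}(X,X')\le\|X-X'\|_{L^2}=1$.

For either cascade, $|Z_\ell|=|\nu_\ell+Y_\ell|$, so
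\[
r_\ell:=\big\||Z_\ell|-\nu_\ell-Y_\ell\big\|_{L^2}\le2(\E Y_\ell(0)^4)^{1/2}/\nu_\ell .
\]
The fourth moment of $Y_\ell$ is bounded in terms of $\nu_{\ell+1},\ldots,\nu_n$ only. We can therefore choose positive $\nu_n,\ldots,\nu_1$ in this order, depending only on $n$ and $\varepsilon$, so that $\sum_\ell r_\ell\le\varepsilon/2$ for both cascades. The bound on $D_n$ follows by applying Corollary \ref{cor:stat} to each of them.

Let $A_\ell(x)=|x|-\nu_\ell$ for $\ell\le n$. Put $V_0=Y_0$ and $V_\ell=A_\ell(V_{\ell-1}\star h)$. Then $\|V_\ell-Y_\ell\|_{L^2}\le\|V_{\ell-1}-Y_{\ell-1}\|_{L^2}+r_\ell$, and so $\|V_n\star h-Z_{n+1}\|_{L^2}\le\varepsilon/2$. Finally take $A_{n+1}(x)=||x|-1|$. Since $A_{n+1}(\xi)=1$ and $A_{n+1}(\xi')=0$, the two moments differ by at least $1-\varepsilon$. Lemma \ref{lem:nast} gives $D_{n+1}\ge1-\varepsilon$. \qed

\subsection{Proof of Corollary \ref{cor:profile}}

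Fix $\eta\in(0,1)$. For $2\le i\le k$, take the coupled pair $(X^i,X'^i)$ constructed for Theorem \ref{thm:all} with $n=i-1$, $\varepsilon=\eta$ and $Q$ so large that $D_{i-1}\le\eta$. For $i=1$ take the pair $(\xi,\xi')$ itself, for which $D_1=1$. Let the pairs be independent. Put $b_0=0$ and $\rho_i=(b_i^2-b_{i-1}^2)^{1/2}$, and define $X=(\rho_iX^i)_i$ and $X'=(\rho_iX'^i)_i$. Rescaling the activations shows that $D_m(\rho X^i,\rho X'^i)=\rho D_m(X^i,X'^i)$.

For the upper bound, we replace the channels $i>m$ one at a time. Conditioning on the other channels only changes the biases of the first layer, so channel $i$ costs at most $\rho_i\eta$. By the coupling, replacing the first $m$ channels together costs at most $b_m$. Hence $D_m(X,X')\le b_m+\eta\sum_i\rho_i$.

For the lower bound, we run nearly optimal networks for the first $m$ channels in parallel. We pad them with identity layers and repeat them on consecutive blocks, so that they share the same depth and the same $T$. This gives $D_m(X,X')\ge(1-\eta)b_m$. Now take $\eta$ small. \qed

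\subsection{Proof of Corollary \ref{cor:st}}

Take the processes of Theorem \ref{thm:all} with $\varepsilon=1/8$. Part (a) follows from Lemma \ref{lem:nast}.

For $R>1$ let $k_R$ have Fourier transform $\hat k_R(\lambda)=e^{-\lambda^2/R^2}-e^{-R^2\lambda^2}\in[0,1]$. Put
\[
\psi=\varrho\sum_{t\in\Z}h_Q(t)\,k_R(\cdot-t),\qquad\text{so that}\qquad\Psi=\varrho\,\hat h\,\hat k_R .
\]
This function is real, lies in $L^1\cap L^2$ and has mean zero. It satisfies $\sum_j|\Psi(2^j\lambda)|^2\le1$ for a constant $\varrho>0$ that depends only on $R$.

Each $Z_\ell$ is centered and uncorrelated, with variance bounded uniformly in $Q$. So the spectral density of $\widetilde Z_\ell$ is at most $C\lambda^{-2}\sin^2(\lambda/2)$. By dominated convergence we can fix $R$, depending only on $n$, such that the numbers $r_\ell'=\|\widetilde Z_\ell\star k_R-\widetilde Z_\ell\|_{L^2}$, $1\le\ell\le n+1$, have sum at most $1/16$ for both cascades.

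Let $V_\ell$ be $\varrho^{-\ell}$ times the classical ST of $\widetilde Y_0$ of order $\ell$ along $(0,\ldots,0)$, and put $\nu_0=0$. Convolution with $\psi/\varrho$ is a contraction in mean square, and it maps $\nu_{\ell-1}+\widetilde Y_{\ell-1}$ to $\widetilde Z_\ell\star k_R$. Hence
\[
\big\|V_\ell-|\widetilde Z_\ell|\big\|_{L^2}\le\|V_{\ell-1}-\nu_{\ell-1}-\widetilde Y_{\ell-1}\|_{L^2}+r_\ell' .
\]
By induction, $\|V_{n+1}-|\widetilde Z_{n+1}|\|_{L^2}\le\sum r_\ell+\sum r_\ell'\le1/8$. Since $\E|\xi(0)|=1/2$ and $\E|\xi'(0)|=1$, part (b) holds with $\delta_n=\varrho^{n+1}/4$. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}

Fix $i$ with $\Psi(2^i)\ne0$. For an integer $M\ge1$, let $b(M)$ be the mean over a period of $|\sgn\sin(M\cdot)\star\psi_i|$. Then $b(1)>0$ and $b(M)\to0$ as $M\to\infty$. Fix $M$ with $\delta=(b(1)-b(M))/2>0$.

Let $\omega$ be uniform on $(\R/2\pi\Z)^{n+1}$. Start from a constant $R_{n+2}=\pm1$. For $\ell=n+1,\ldots,1$, put $R_\ell=\sgn\sin\omega_\ell$ where $R_{\ell+1}=1$, and $R_\ell=\sgn\sin(M\omega_\ell)$ elsewhere. The two choices of $R_{n+2}$ give the two processes
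\[
t\mapsto R_1\big(\omega+t(1,2^{-J},\ldots,2^{-nJ})\big).
\]

On functions of $\omega$, convolution in $t$ with $\psi_j$ multiplies the $k$-th Fourier coefficient by $\Psi(2^j\sum_rk_r2^{-(r-1)J})$. Relabel $j$ as $(\ell,i')$, where $j=(\ell-1)J+i'$ and $(\ell-1)J$ is a point of $\{0,J,\ldots,nJ\}$ nearest to $j$. For fixed $k$, the continuity and decay of $\Psi$ show that these multipliers converge, in $\ell^2$ over the labels, to $\Psi(2^{i'}k_\ell)1\{k_1=\cdots=k_{\ell-1}=0\}$. So the filter bank converges strongly to the bank of operators $B_{\ell,i'}$ that average over $\omega_1,\ldots,\omega_{\ell-1}$ and convolve with $\psi_{i'}$ in $\omega_\ell$. We may assume that $A_k(0)=0$, because $\psi$ has mean zero. All layers are nonexpansive, so the moments of each order converge in $\ell^2$ to those of the limiting bank.

A path of length $m\le n$ in the limiting bank misses some level $r\le n+1$. We claim that every output along this path is a function of $(\omega_1,\ldots,\omega_{r-1},R_r)$, and that this function is the same for both processes. This holds for the input $R_1$. It is preserved by activations, and by $B_{\ell,i'}$ for $\ell<r$. Whatever the later variables are, $R_r$ takes each of its values on half of the $\omega_r$-circle. So for $\ell>r$ the averaging in $B_{\ell,i'}$ produces a constant, and the output is zero. The claim follows, and the limiting moments of order at most $n$ coincide.

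Finally, the average of $|R_\ell\star\psi_i|$ over $\omega_\ell$ is a constant plus $\delta R_{\ell+1}$. The limiting moments along $(1,i),\ldots,(n+1,i)$ are therefore $\delta^nb(1)$ and $\delta^nb(M)$, which differ. \qed

\appendix

\section{Proof of Lemma \ref{lem:nast}}\label{app:nast}

We treat filter banks on $\R$. The proof on $\Z$ is the same, with truncation in place of discretization. It is enough to consider paths $\mathbf j\in I^m$, where $I$ is a finite set of filters. Subtract from each $U[\mathbf j]$ its response to the zero signal, which is a constant. This does not change $\Delta_m$, and it replaces the activations by path-dependent ones that vanish at zero. The $k$-th layer is then a linear contraction from $L^2(\R\times I^{k-1})$ to $L^2(\R\times I^k)$, followed by pointwise activations.

For $x\in\R^T$ put $f_x=\sum_{t=0}^{T-1}x_{t+1}1_{[t,t+1)}$ and
\[
F(x)=\Big(T^{-1/2}\int_0^TU[\mathbf j]f_x(t)\,dt\Big)_{\mathbf j\in I^m}.
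\]
Before each activation, insert the orthogonal projection onto step functions of mesh $\eta=2^{-r}$ supported in $[-r,r]$. In the orthonormal basis of normalized indicators, an activation $A$ acts on each coefficient as $y\mapsto\eta^{1/2}A(\eta^{-1/2}y)$. The modified map is therefore a network of depth $m$. As $r\to\infty$ it converges to $F(x)$, and its norm is at most $\|x\|$. By dominated convergence,
\[
T^{-1/2}\big\|\E F(X_{1:T})-\E F(X'_{1:T})\big\|\le D_m(X,X').
\]

Now let $f=X(\lfloor\cdot\rfloor)$ and $f_T=f1_{[0,T)}$. We have
\[
\big|U[\mathbf j]f-U[\mathbf j]f_T\big|\le|f-f_T|\star|\psi_{j_1}|\star\cdots\star|\psi_{j_m}| .
\]
The filters are integrable, so the expectation of the right hand side, averaged over $[0,T]$, tends to zero. The function $t\mapsto\E U[\mathbf j]f(t)$ is $1$-periodic with mean $\E U[\mathbf j]\widetilde X$. Hence $T^{-1/2}\E F(X_{1:T})$ converges to $(\E U[\mathbf j]\widetilde X)_{\mathbf j}$ as $T\to\infty$. The same holds for $X'$, and the lemma follows. \qed

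\section{Proof of Lemma \ref{lem:rough}}\label{app:rough}

We first show that every smooth vector-valued $f$ with bounded derivatives satisfies
\begin{equation}\label{small}
\E\big[\|\nabla f\|^2;\ \|f\|<\eta\big]\le\eta\,\E\|Lf\|,\qquad\eta>0 .
\end{equation}
Let $\Pi$ be the projection onto the closed ball of radius $\eta$. It is Lipschitz and monotone. So $\langle\nabla(\Pi\circ f),\nabla f\rangle\ge0$ almost everywhere, and this quantity equals $\|\nabla f\|^2$ where $\|f\|<\eta$. By \eqref{ou} its expectation is $-\E\langle\Pi(f),Lf\rangle$, which gives \eqref{small}.

If $\E|R|=0$ there is nothing to prove. Otherwise $\rho>0$, and replacing $g$ by $g/\rho$ and $A$ by $A(\rho\,\cdot)/\rho$ reduces the lemma to $\rho=1$. Put $v=\nabla g$ and $\eta=(\E|R|)^{1/5}\in(0,1]$. Define $V=Rv/\|v\|^2$, with $V=0$ where $v=0$. Then
\[
A''(g)R=\langle\nabla[A'(g)],V\rangle,\qquad\|V\|^2\le|R| .
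\]
The differential of $v\mapsto v/\|v\|^2$ is $\|v\|^{-2}$ times a reflection. Hence the map $v\mapsto\langle v,Mv\rangle v/\|v\|^2$ is $3$-Lipschitz. So $V$ is Lipschitz, and
\begin{equation}\label{dV}
\|\nabla V\|\le3\|\nabla v\|\ \text{ a.e.},\qquad\|\nabla V\|\le\frac{\|\nabla R\|}{\|v\|}+\frac{|R|\,\|\nabla v\|}{\|v\|^2}\ \text{ where }v\ne0 .
\end{equation}
By \eqref{div}, it is enough to show that $\E\|\nabla V\|^2\le39\eta$.

By \eqref{ou}, $\E\|Lv\|^2\le3$. Since $LR=2\langle Mv,Lv\rangle+2\sum_a\langle\partial_av,M\partial_av\rangle$, we also have $\E|LR|\le6$. We bound $\E\|\nabla V\|^2$ on three regions that cover $\R^d$.
\begin{itemize}
\item On $\{\|v\|<\eta\}$, the first bound in \eqref{dV} and \eqref{small} with $f=v$ give at most $9\sqrt3\,\eta\le16\eta$.
\item The set $\{|R|\ge\eta^3\}$ has probability at most $\eta^2$. By Cauchy--Schwarz and $\E\|\nabla v\|^4\le1$, it contributes at most $9\eta$.
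\item On $\{\|v\|\ge\eta,\ |R|<\eta^3\}$, the second bound in \eqref{dV} and \eqref{small} with $f=R$ give at most $2\eta^{-2}\cdot6\eta^3+2\eta^2\le14\eta$.
\end{itemize}
The three contributions add up to at most $39\eta$. \qed

\end{document}
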